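# Global Rigidity in $\ell_p^d$ for All but Finitely Many Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is globally rigid in a normed space if its edge lengths determine a generic placement of its vertices up to isometry. For $\ell_p^d$ with $1<p<\infty$, combinatorial characterizations have been limited to $d\le 2$. We give one in every dimension. For each $d\ge2$, and every $p$ outside a finite set that depends only on $d$, a graph is globally rigid in $\ell_p^d$ if and only if it is 2-connected and retains $d$ edge-disjoint spanning trees after the deletion of any edge. This covers all sufficiently large even $p$. For these exponents we also determine which coordinate projections of the $p$-Cayley–Menger variety are $d$-identifiable. The proof adapts the linear independence argument by which Yao, Chen and Zhang identify latent temporal processes, with the position of a low-degree vertex in the role of the past.

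## 1 Introduction

Recovering positions from a few pairwise distances is a basic task in sensor localization, molecular conformation and multidimensional scaling. The measured pairs form a graph, and one wants to know which graphs determine the positions. Hendrickson [1] found two necessary conditions in Euclidean space: high connectivity and redundant rigidity. They suffice in the plane [2, 3] but not in dimension three or more [4].

The question has more recently been studied for $\ell_p$ distances. The existing results have three limitations.

**(1)** Dewar, Hewetson and Nixon [5] proved analogues of Hendrickson's conditions in every dimension, but established their sufficiency only in the plane.

**(2)** Sugiyama and Tanigawa [6] showed that, for even $p$, the same conditions govern every generic placement, again only in the plane.

**(3)** For $d\ge3$, the criteria proved in [6] are only sufficient. They require a stress matrix of maximal rank, or 2-connectivity together with rigidity in dimension $d+1$.

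We prove that the necessary conditions are sufficient in every dimension, apart from finitely many exponents. The main difficulty is to make the exceptions independent of the graph. Discarding a few exponents for each graph would not be enough, because the discarded exponents could together include every even integer.

Our starting point is the theory of temporally disentangled representations of Yao, Chen and Zhang [7]. They compare two additive decompositions of a log-density and differentiate in the past state, on which the unknown change of variables does not depend. Linear independence then splits one identity into enough equations to make the change of variables component-wise. In their examples, quadratic log-densities leave a rotational ambiguity, which suitable higher powers remove. Distances show the same contrast between $p=2$ and $p\ne2$. We apply their splitting argument at a vertex of degree less than $2d$, so each application involves a bounded number of unknowns, however large the graph is.

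**Table 1.** Criteria for global rigidity.

| Theory | Non-Euclidean | $d\ge3$ | Necessary and sufficient | Combinatorial | Almost every placement |
|---|---|---|---|---|---|
| Euclidean plane [2, 3] | ✗ | ✗ | ✓ | ✓ | ✓ |
| Euclidean stress matrices [2, 8] | ✗ | ✓ | ✓ | ✗ | ✓ |
| Analytic planes [5] | ✓ | ✗ | ✓ | ✓ | ✗ |
| $\ell_p^2$, even $p$ [6] | ✓ | ✗ | ✓ | ✓ | ✓ |
| $\ell_p^d$, even $p$ [6] | ✓ | ✓ | ✗ | ✗ | ✓ |
| **This paper**, all but finitely many $p$ | ✓ | ✓ | ✓ | ✓ | ✓ |

## 2 Related Work

**Rigidity.** Kitson and Power [9] characterized local rigidity in $\ell_p^2$ and conjectured that $d$ edge-disjoint spanning trees characterize it in $\ell_p^d$; see also [10]. We need this rank statement for our exponents and prove it as a preliminary. That proof combines a determinant expansion as in Whiteley [11] with a Wronskian estimate as in Newman and Slater [12]. Deducing global rigidity by removing a vertex goes back to [13, 14], where the remaining graph is rigid. Here it may have up to $d-2$ degrees of freedom.

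**Identifiability and Differential Algebra.** The linear independence argument of [7] develops the variability condition of Hyvärinen, Sasaki and Turner [15]. We carry it out on differential forms, with tools due to Ax [16] and Rosenlicht [17]. The use of first-order compactness to make an Ax-type statement uniform follows Zilber [18].

## 3 Problem Formulation

### 3.1 Distance Model

Let $G=(V,E)$ be a simple graph with $n\ge3$ vertices, and let $d\ge2$. A *placement* assigns a point $x_v\in\mathbb R^d$ to each vertex. Orient the edges arbitrarily. For an edge $e$ from $v'$ to $v$, write $x_e=x_v-x_{v'}$, with coordinates $x_{ke}$. We observe
$$F_e(x)=\sum_{k=1}^d|x_{ke}|^p,\qquad e\in E.$$
We regard $F=(F_e)_{e\in E}$ as a map on the space $X$ of placements modulo translation. This space has dimension $N=d(n-1)$. A placement is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

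### 3.2 Identifiability of Latent Positions

Let $W$ be the group of signed permutation matrices. For $p\ne2$, these are the linear isometries of $\ell_p^d$.

**Definition 1 (Globally Rigid Placement).** A placement $x\in X$ is *globally rigid* if $F(\hat x)=F(x)$ implies $\hat x\in Wx$.

A graph is *$d$-tree-connected* if it has $d$ edge-disjoint spanning trees. It is *redundantly $d$-tree-connected* if this remains true after any one edge is deleted.

## 4 Identifiability Theory

We first treat real placements and then complex decompositions. All proofs are in the supplement.

### 4.1 Identifiability of Real Placements

**Theorem 1 (Global Rigidity in $\ell_p^d$).** *For each $d\ge2$ there is a finite set $\mathcal Q_d\subset\mathbb Q$ such that the following holds for every $p\in(1,\infty)\setminus\mathcal Q_d$ and every graph $G$ with at least three vertices.*

1. *If $G$ is 2-connected and redundantly $d$-tree-connected, the globally rigid placements contain an open set of full measure.*
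2. *Otherwise, the globally rigid placements form a null set.*

*For rational $p\notin\mathcal Q_d$, every generic placement is globally rigid in the first case, and none is in the second.*

Thus global rigidity is a generic property for these exponents. It can be tested in deterministic polynomial time by matroid union.

There are two ways for identifiability to fail. In case **N1**, the graph is disconnected or has a cut vertex, and one part can be moved or reflected. In case **N2**, the graph is flexible or becomes flexible when an edge is deleted.

**Proposition 1 (Unidentifiability).** *Let $p\in(1,\infty)\setminus\mathcal Q_d$. If $G$ is not 2-connected, or is not redundantly $d$-tree-connected, then almost no placement is globally rigid.*

Two identifiable cases illustrate the theorem. Case **Y1** consists of well-connected graphs.

**Corollary 1 (Identifiability under Edge Connectivity).** *For $p$ as in Theorem 1, almost every placement of a 2-connected, $2d$-edge-connected graph is globally rigid. The constant $2d$ is best possible.*

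Case **Y2** uses the smallest possible number of measurements.

**Corollary 2 (Identifiability from $N+1$ Distances).** *Let $p$ be as in Theorem 1. Suppose $|E|=d(n-1)+1$, and every proper nonempty vertex set $V'$ induces at most $d(|V'|-1)$ edges. Then almost every placement is globally rigid.*

The complete bipartite graph $K_{d+1,d^2+1}$ is an example. By comparison, rigidity in dimension $d+1$, as used in [6], requires at least $(d+1)(n-1)$ edges.

### 4.2 Further Consequences for Integer Exponents

For a positive integer $p$, let $\mathcal V_G=\{(y_e^p)_{e\in E}:y\in\mathbb C^V\}$. This is the coordinate projection of the $p$-Cayley–Menger variety studied in [6]. It is *$d$-identifiable* if a general sum of $d$ of its points has only one such decomposition, up to order.

**Theorem 2 (Identifiability of Secant Decompositions).** *Let $p\notin\mathcal Q_d$ be a positive integer. If $G$ is 2-connected and redundantly $d$-tree-connected, then $\mathcal V_G$ is $d$-identifiable. For even $p$, the converse also holds.*

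For $d=2$ and even $p\ge4$, this characterization is due to [6].

## 5 Our Approach

A *$p$-th power* of a nonvanishing holomorphic function $y$ will mean a nonzero constant multiple of a branch of $y^p$. Let $X_{\mathbb C}$ be the complexification of $X$. A *local equivalence* is a biholomorphism $x\mapsto\hat x$ between connected open subsets of $X_{\mathbb C}$, together with $p$-th powers $P_{ke}$ of $x_{ke}$ and $\hat P_{ke}$ of $\hat x_{ke}$, such that
$$\sum_kP_{ke}=\sum_k\hat P_{ke}\qquad(e\in E).\tag{1}$$

Both sufficiency statements reduce to the following result.

**Theorem 3 (Local Equivalences Are Component-wise).** *Let $p\notin\mathcal Q_d$, and let $G$ be 2-connected and redundantly $d$-tree-connected. For every local equivalence there are a permutation $\pi$ and constants $\lambda_k$ such that*
$$\hat x_{\pi(k)e}=\lambda_kx_{ke},\qquad \hat P_{\pi(k)e}=P_{ke}\qquad\text{for all }k,e.$$

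The proof has three components.

**Localization.** We contract the edges whose summands in (1) already agree, and take a minimal overbraced subgraph of the result. It has a vertex of degree $m<2d$. When the other lengths in this subgraph are fixed, the $m$ measurements at that vertex sweep out a hypersurface in $\mathbb C^m$.

**Separation.** Both $x$ and $\hat x$ parametrize this hypersurface. We differentiate its conormal form along translations of the chosen vertex. Linear independence separates the terms, and we deduce that the two parametrizations have the same summands.

**Uniformity.** The separation argument works in any differential field of characteristic zero in which $p\notin\mathbb Q$. Its hypotheses involve only $d$ and $m$. Compactness therefore leaves finitely many rational exceptions, independently of $G$.

## 6 Conclusion

In each dimension, 2-connectivity and redundant $d$-tree-connectivity characterize global rigidity in $\ell_p^d$ for all but finitely many $p$. **The main limitation** is that we have no explicit bound on $\mathcal Q_d$. The result covers all sufficiently large even exponents, but it does not decide a prescribed small case such as $\ell_4^3$. Whether $p=2$ is the only true exception remains open.

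---

# Supplement

## S1 Identifiability Theory

We use two theorems of Nash-Williams [19], the second of which is also due to Tutte.

- A loopless multigraph is a union of $d$ forests if and only if every set of $b\ge1$ vertices induces at most $d(b-1)$ edges.
- A multigraph is $d$-tree-connected if and only if every partition of its vertices into $b$ parts has at least $d(b-1)$ crossing edges.

The set $\mathcal Q_d$ consists of the integers of absolute value at most $d\,16^d$, together with the finite sets $\mathcal Q_{d,m}$ of Theorem S1 for $d<m<2d$.

### S1.1 Generic Ranks

Put $g_{ke}=P_{ke}/x_{ke}$. This is a $(p-1)$-th power of $x_{ke}$.

**Lemma S1.** *Suppose $p$ is not an integer of absolute value at most $d\,16^d$. Let $H\subseteq E$ be a union of $d$ forests. Then the square-free monomials in the functions $g_{ke}$, $e\in H$, are linearly independent over $\mathbb C$.*

*Proof.* We begin with one variable. Let $q=p-1$, and let $a_1,\dots,a_m$ be distinct numbers with $m<2d$. We claim that the functions
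$$\varphi_I(t)=\prod_{u\in I}(t+a_u)^q,\qquad I\subseteq\{1,\dots,m\},$$
are linearly independent.

Otherwise, choose a minimal dependent subfamily, with $s+1\le2^m$ members. The Wronskians obtained by omitting one member are nonzero and proportional. Let $R_I$ be the Wronskian omitting $\varphi_I$, divided by the product of the other $s$ members. Then
$$R_I=\det\big(\varphi_J^{(i)}/\varphi_J\big)_{0\le i<s,\ J\ne I}.$$
This is a rational function that is bounded at infinity. Its poles lie among the points $-a_u$ and have order at most $\binom s2$. Its order at any point therefore lies between $-\binom s2$ and $m\binom s2$.

For two distinct members, $\varphi_I/\varphi_J$ is a constant multiple of $R_I/R_J$. Compare the residues of their logarithmic derivatives at $-a_u$, where $u\in I\triangle J$. It follows that $q$ is an integer with $|q|\le(m+1)\binom s2<d\,16^d$. This contradicts the assumption and proves the claim.

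Now induct on $|H|$. If $H\neq\emptyset$, some vertex $v$ has degree between $1$ and $2d-1$ in $H$. Fix the other vertices so that, in each coordinate, the neighbours of $v$ have distinct values. Such positions are dense. Applying the claim in each coordinate of $x_v$ shows that the square-free monomials in the $g_{ke}$ with $e\ni v$ are independent functions of $x_v$. Their coefficients in any linear relation must vanish. The induction hypothesis applies to these coefficients. ∎

Consider a multigraph with $b$ vertices and $d(b-1)$ edges, and the map
$$\xi\longmapsto\Big(\sum_kg_{ke}\xi_{ke}\Big)_e\tag{2}$$
on placements $\xi$ modulo translation. Laplace expansion along the $d$ coordinate blocks gives its determinant as
$$\sum_{(T_1,\dots,T_d)}\pm\prod_k\prod_{e\in T_k}g_{ke}.\tag{3}$$
The sum runs over ordered partitions of the edges into spanning trees. Distinct partitions give distinct square-free monomials.

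Up to the factor $p$, the derivative of $F$ has the form (2). We obtain the following for $p\in(1,\infty)\setminus\mathcal Q_d$.

**(R)** *If $G$ is $d$-tree-connected, then $\mathrm dF$ has rank $N$ almost everywhere. Otherwise its rank is less than $N$ everywhere.*

For the first assertion, apply Lemma S1 on each component of the set where all $x_{ke}\ne0$. The map $F$ is analytic there.

### S1.2 Identifiability of a Star

Fix $m>d$. In this subsection, $k,l\in\{1,\dots,d\}$, $u,w\in\{1,\dots,m\}$ and $j\in\{1,\dots,m-1\}$. Let $K$ be a field of characteristic zero. Fix elements $p,F_1,\dots,F_m$ of $K$, and nonzero elements $\omega_1=1,\omega_2,\dots,\omega_m$.

**Definition S1 (Star Chart).** A *star chart* consists of commuting derivations $\partial_1,\dots,\partial_{m-1}$ of $K$ that kill $p$, elements $t_1,\dots,t_{m-1}$ with $\partial_it_j=\delta_{ij}$, and nonzero elements $x_{ku},P_{ku}$, subject to the following conditions.

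- **(C1)** $x_{ku}=t_k+a_{ku}$, where $\partial_la_{ku}=0$ for all $l\le d$. For each $k$, the elements $a_{k1}=0,a_{k2},\dots,a_{km}$ are distinct.
- **(C2)** $F_u=\sum_kP_{ku}$, and $\partial_jP_{ku}/P_{ku}=p\,\partial_jx_{ku}/x_{ku}$.
- **(C3)** The matrix $(\partial_jF_u)$ has rank $m-1$, and $\sum_u\omega_u\partial_jF_u=0$.
- **(C4)** For each $k$, the vectors $(\partial_ja_{lu})_{l\ne k,\,u}$, for $j>d$, are linearly independent.

Two charts for the same $p,F,\omega$ are *compatible* if their derivations span the same $K$-vector space $\mathcal T$.

In the application, $t_1,\dots,t_d$ translate the centre of a star, and the remaining coordinates move its neighbours.

**Theorem S1 (Identifiability of a Star).** *There is a finite set $\mathcal Q_{d,m}\subset\mathbb Q$, independent of $K$, with the following property. If $p\notin\mathcal Q_{d,m}$, then for any two compatible star charts and every $u$, the tuple $(\hat P_{1u},\dots,\hat P_{du})$ is a permutation of $(P_{1u},\dots,P_{du})$.*

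We recall some standard facts [16, 17]. For a subfield $K'\subseteq K$, let $\Omega_{K/K'}$ be the space of Kähler differentials, and write $\operatorname{dlog}a=\mathrm da/a$. Elements that are algebraically independent over $K'$ have linearly independent differentials.

A derivation $D$ of $K$ over $K'$ pairs with forms by $(a\,\mathrm db)(D)=a\,Db$. It also acts on forms by the Lie derivative $\mathcal L_D(a\,\mathrm db)=Da\,\mathrm db+a\,\mathrm d(Db)$. One has
$$\mathcal L_D\operatorname{dlog}a=\mathrm d(Da/a),\qquad \mathcal L_{bD}\beta=b\,\mathcal L_D\beta+\beta(D)\,\mathrm db.\tag{4}$$

The Ax–Rosenlicht lemma [17, Proposition 4] states that if $c_i\in K'$ are linearly independent over $\mathbb Q$ and $\sum_ic_i\operatorname{dlog}v_i=0$ in $\Omega_{K/K'}$, then every $\mathrm dv_i=0$. Any finitely many elements $b_i\in K'$ are integer combinations of $\mathbb Q$-independent ones. Hence, for every $\mathbb Q$-linear map $\psi:K'\to\mathbb Q$,
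$$\sum_ib_i\operatorname{dlog}v_i=0\quad\Longrightarrow\quad\sum_i\psi(b_i)\operatorname{dlog}v_i=0.\tag{5}$$

*Proof of Theorem S1.* In Steps 1–6 we assume $p\in K\setminus\mathbb Q$. Let $K_0$ be the subfield killed by $\partial_1,\dots,\partial_d$. Every $\partial_j$ preserves it. Put
$$t=(t_1,\dots,t_d),\qquad g_{ku}=P_{ku}/x_{ku},\qquad f_{ku}=\omega_ug_{ku}.$$
Hats denote the corresponding objects of the second chart. Steps 1 and 2 apply to both charts.

**Step 1. The elements $t_k$ and $P_{ku}$ are algebraically independent over $K_0$.**

Differentiating a relation of least degree shows that $t_1,\dots,t_d$ are independent. Suppose that $\sum_\nu r_\nu P^\nu=0$, with $\nu\in\mathbb Z^{d\times m}$ and nonzero $r_\nu\in K_0(t)$. Choose such a relation with the fewest terms, and normalize it so that $r_0=1$.

Applying $\partial_k$ gives a shorter relation, so all its coefficients vanish:
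$$\frac{\partial_kr_\nu}{r_\nu}=-p\sum_u\frac{\nu_{ku}}{t_k+a_{ku}}.$$
As a rational function of $t_k$, the left side has integer residues. The $a_{ku}$ are distinct, so $p\nu_{ku}\in\mathbb Z$ for all $k,u$. Thus only $\nu=0$ occurs, which is absurd.

It follows that the $t_k$ and $g_{ku}$ are also algebraically independent over $K_0$.

**Step 2. Linear relations among the $f_{ku}$.**

For an array $\xi=(\xi_{ku})$, put $\rho(\xi)_u=\sum_kg_{ku}\xi_{ku}$. The arrays $\partial_jx$ have entries in $K_0$, and $\partial_jF=p\,\rho(\partial_jx)$. By (C3), the elements $\omega_u$ and $f_{ku}$ lie in $K_0(g)$, and
$$\sum_uf_{ku}=0\qquad\text{for each }k.\tag{6}$$
Let $M$ be the $K_0(g)$-span of the arrays $\partial_jx$. Then $\rho(M)=\omega^\perp$ in $K_0(g)^m$.

Suppose $\xi\in K_0^{d\times m}$ satisfies $\sum_{k,u}f_{ku}\xi_{ku}=0$. Then $\rho(\xi-\zeta)=0$ for some $\zeta\in M$. By Step 1 we may apply the formal derivative $\partial/\partial g_{lw}$. With $\mathbf e_w$ the standard basis vector, this gives
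$$(\xi-\zeta)_{lw}\,\mathbf e_w=\rho(\partial\zeta/\partial g_{lw})\in\omega^\perp.$$
Since $\omega_w\neq0$, we conclude that $\xi=\zeta\in M$.

If also $\xi_{k1}=0$ for every $k$, then $\xi$ is a combination of the $\partial_jx$ with $j>d$. This has two consequences.

- **(i)** For each $k$, the elements $f_{k2},\dots,f_{km}$ are linearly independent over $K_0$. This follows from (C4).
- **(ii)** If $m=d+1$, the $d$ elements $\sum_uf_{ku}a_{ku}$ are linearly independent over $K_0$. Indeed, a relation with coefficients $c_k$ gives $\xi_{ku}=c_ka_{ku}$, and there is no index $j>d$.

**Step 3. A stable space of forms.**

In $\Omega=\Omega_{K/\mathbb Q(p)}$, define
$$\theta_{ku}=\operatorname{dlog}P_{ku}-p\operatorname{dlog}x_{ku},\qquad \kappa(a)=\mathrm da-\sum_j(\partial_ja)\,\mathrm dt_j\quad(a\in K_0).$$
Let $\mathcal N$ be the $K$-span of these forms. All of them vanish on $\mathcal T$.

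By (C2) and (4), $\mathcal L_D\theta_{ku}=\mathcal L_D\hat\theta_{ku}=0$ for every $D\in\mathcal T$. Also $\mathcal L_{\partial_j}\kappa(a)=\kappa(\partial_ja)$. Thus $\mathcal N$ is stable under each $\mathcal L_{\partial_j}$. By (4), it is stable under $\mathcal L_D$ for every $D\in\mathcal T$, including the derivations of the second chart.

The form $\alpha=\sum_u\omega_u\,\mathrm dF_u$ belongs to $\mathcal N$. To see this, note that modulo $\mathcal N$ it is a combination of the $\mathrm dt_j$. The coefficients are $\alpha(\partial_j)$, which vanish by (C3).

**Step 4. Separation by linear independence.**

The following principle is our version of the final step in the proof of [7, Theorem 1].

> Let $\beta_1,\dots,\beta_s\in\Omega$ be killed by $\mathcal L_{\hat\partial_1},\dots,\mathcal L_{\hat\partial_d}$. Let $\phi_1,\dots,\phi_s\in K$ be linearly independent over $\hat K_0$. If $\sum_i\phi_i\beta_i\in\mathcal N$, then every $\beta_i\in\mathcal N$.

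To prove it, let $R=\{b\in K^s:\sum_ib_i\beta_i\in\mathcal N\}$. By Step 3, $R$ is stable under entrywise application of each $\hat\partial_k$. The derivative of a vector in the reduced echelon basis of $R$ vanishes at all pivots, and so is zero. This basis therefore has entries in $\hat K_0$. If $R\ne K^s$, some nonzero linear form over $\hat K_0$ vanishes on $R$. That is impossible, since $(\phi_i)\in R$.

Now expand $\alpha$ in the second chart. Use $\mathrm d\hat P=\hat g(\hat x\hat\theta+p\,\mathrm d\hat x)$ and (6) to get
$$\alpha=\sum_k\hat t_k\sum_{u\ge2}\hat f_{ku}(\hat\theta_{ku}-\hat\theta_{k1})+\sum_{k,u}\hat f_{ku}\big(\hat a_{ku}\hat\theta_{ku}+p\,\mathrm d\hat a_{ku}\big).\tag{7}$$
Every form in parentheses is killed by $\mathcal L_{\hat\partial_1},\dots,\mathcal L_{\hat\partial_d}$.

Rewrite the last sum using a $\hat K_0$-basis of the span of the $\hat f_{ku}$. This basis, together with the elements $\hat t_k\hat f_{ku}$ for $u\ge2$, is linearly independent over $\hat K_0$. This follows from Step 2(i), since the $\hat t_k$ are algebraically independent over $\hat K_0(\hat g)$. The principle gives
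$$\hat\theta_{ku}-\hat\theta_{k1}\in\mathcal N\qquad\text{for all }k,u.\tag{8}$$

If $m=d+1$, we obtain more. In this case $\hat K_0=K_0$, so $\mathrm d\hat a_{ku}=\kappa(\hat a_{ku})\in\mathcal N$. Equations (7) and (8) give $\sum_k\big(\sum_u\hat f_{ku}\hat a_{ku}\big)\hat\theta_{k1}\in\mathcal N$. Step 2(ii) and the principle yield
$$\hat\theta_{ku}\in\mathcal N\qquad\text{for all }k,u,\text{ if }m=d+1.\tag{9}$$

**Step 5. Rational eigenvalues.**

By Step 1, $P_{lw}\,\partial/\partial P_{lw}$ is a derivation of $K_0(t,P)$ over $K_0(t)$. Extend it to a derivation $D_{lw}$ of $K$, which is possible in characteristic zero. We claim that
$$D_{lw}\hat P_{ku}/\hat P_{ku}\in\mathbb Q.\tag{10}$$

Let $\beta=\operatorname{dlog}Z-p\operatorname{dlog}z$ be one of the forms in (8) or (9). Thus $Z=\hat P_{ku}/\hat P_{k1}$ in the first case, and $Z=\hat P_{ku}$ in the second. The forms $\kappa(a)$ vanish in $\Omega_{K/K_0}$, so in that space
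$$\beta=\sum_ic_i\theta_i,$$
where $i$ runs over the pairs $(k,u)$. These $\theta_i$ are linearly independent by Step 1. Applying $\mathcal L_{\partial_1},\dots,\mathcal L_{\partial_d}$ shows that $c_i\in K_0$.

Since $p\notin\mathbb Q$, there is a $\mathbb Q$-linear map $\psi:K_0\to\mathbb Q$ with $\psi(1)=1$ and $\psi(p)=0$. By (5),
$$\operatorname{dlog}Z=\sum_i\psi(c_i)\operatorname{dlog}P_i-\sum_i\psi(pc_i)\operatorname{dlog}x_i.$$
Pairing with $D_{lw}$ gives $D_{lw}Z/Z\in\mathbb Q$. This proves (10) when $m=d+1$.

Suppose $m\ge d+2$, and fix $l,w$. We have shown that
$$D_{lw}\hat P_{ku}/\hat P_{ku}=b_k+n_{ku},\qquad b_k\in K,\quad n_{ku}\in\mathbb Q.$$
Let $y_k=(\hat P_{ku})_{u\ne w}$ and $n_k=(n_{ku})_{u\ne w}$, and write $\circ$ for the entrywise product. Since $D_{lw}F_u=0$ for $u\ne w$,
$$\sum_k(b_ky_k+n_k\circ y_k)=0.\tag{11}$$
Therefore
$$\sum_ky_1\wedge\dots\wedge y_d\wedge(n_k\circ y_k)=0.$$

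By Step 1, this is a polynomial identity over $\mathbb Q$ in the entries of the $y_k$. Only its $k$-th summand is quadratic in $y_k$, so each summand vanishes identically. In the $k$-th summand, substitute $y_k=(1,\dots,1)$. If $n_k$ were not constant, we could choose the other $d-1$ vectors to make the wedge nonzero, because $m-1\ge d+1$.

So each $n_k$ is constant. The vectors $y_k$ are linearly independent over $K$, by Step 1. Hence (11) gives $b_k\in\mathbb Q$, which proves (10).

**Step 6. Matching the summands.**

Fix $w$. All terms of the equation
$$\sum_k\hat P_{kw}=\sum_lP_{lw}$$
are joint eigenvectors of the $\mathbb Q$-linear operators $D_{1w},\dots,D_{dw}$. The sum of the joint eigenspaces is direct. The $d$ terms on the right lie in $d$ different eigenspaces. Each of these must therefore contain exactly one term from the left, and the corresponding terms are equal.

**Step 7. Finitely many exceptions.**

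Use the first-order language of fields with $2(m-1)$ derivations and finitely many constant symbols. The definition of two compatible charts is a first-order statement in this language. So is the negation of the conclusion.

By Steps 1–6, these two statements are inconsistent with the axioms of fields of characteristic zero together with the sentences $p\ne r$, for $r\in\mathbb Q$. By the compactness theorem, finitely many of the sentences $p\ne r$ already give an inconsistency. Their values of $r$ form $\mathcal Q_{d,m}$. ∎

### S1.3 Proof of Theorem 3

Let $U$ be the domain of the local equivalence, and write $F_e$ for the common value in (1). Call an edge $e$ *matched* if there is a permutation $\pi_e$ with $\hat P_{\pi_e(k)e}=P_{ke}$ on $U$ for all $k$. For a matched edge, logarithmic differentiation gives $\hat x_e=A_ex_e$, where $A_e$ is a constant invertible monomial matrix.

Let $E_0$ be the set of matched edges. We call the components of $(V,E_0)$ *bodies*. We first show that there is only one body. Suppose instead that there are $b\ge2$.

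**Choosing a star.** Contract the bodies and delete loops. Redundant $d$-tree-connectivity implies that more than $d(b-1)$ edges remain. Choose a minimal nonempty set $C$ of remaining edges with $|C|>d(n_C-1)$, where $n_C$ is the number of bodies incident with $C$.

By minimality and the forest theorem, $|C|=d(n_C-1)+1$. Moreover, for every $e\in C$, the set $C-e$ is a disjoint union of $d$ spanning trees on these bodies. These trees are also forests in $G$.

Every body incident with $C$ has degree at least $d+1$ in $C$, and the degree sum is less than $2dn_C$. So some body $B$ has degree $m$ with $d<m<2d$. Label its incident edges in $C$ by $1,\dots,m$, and orient them towards $B$. Let $C'$ be the rest of $C$.

**Choosing a base point.** Let $\Lambda\subseteq\mathbb C^C$ be the space of edge differences of functions on the bodies. Define $\rho_x:\Lambda^d\to\mathbb C^C$ by (2). Let $\tau_k\in\Lambda^d$ represent translation of $B$ in coordinate $k$. The following hold for all $x$ outside a proper analytic subset of $U$.

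- **(a)** Deleting any one row makes $\rho_x$ bijective.
- **(b)** If $\rho_x(\xi)$ vanishes on $C'$, and $\xi_{lu}=0$ for all $l\ne k$ and $u\le m$, then $\xi$ is a multiple of $\tau_k$.
- **(c)** For each $k$, the numbers $x_{k1},\dots,x_{km}$ are distinct.

Statement (a) follows from (3) and Lemma S1. Statement (c) holds because $G$ is simple.

For (b), let $M_k$ be the space of those $\xi$ that satisfy its hypotheses. It is the kernel of the rows $C'$ of $\rho_x$, restricted to a constant subspace. The minors of this restricted matrix are combinations of square-free monomials in the $g_{le}$, $e\in C'$. By Lemma S1, its generic rank is unchanged if the $g_{le}$ are replaced by indeterminates. By symmetry, the generic value of $\dim M_k$ is therefore independent of $k$.

By (a), the kernel of the rows $C'$ on all of $\Lambda^d$ has dimension $m-1<2d$. Also by (a), its elements are determined by their entries on the edges $1,\dots,m$. The subspaces $M_k$ thus have a direct sum inside this kernel. Hence $\dim M_k\le1$. Since $\tau_k\in M_k$, statement (b) follows.

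Fix a point $x^0\in U$ at which (a)–(c) hold for both $x$ and $\hat x$. Such points are dense.

**Constructing the charts.** Let $Y$ be the germ at $x^0$ defined by
$$x_e=x_e^0\quad(e\in E_0),\qquad F_e=F_e(x^0)\quad(e\in C').$$
The first equations say that each body moves by a translation. They are equivalent to $\hat x_e=\hat x_e^0$ for $e\in E_0$. Thus $Y$ has the same description in both coordinate systems.

Restriction to the edges of $C$ maps $Y$ onto the germ $Y_C$ cut out in $x^0|_C+\Lambda^d$ by the equations for $C'$. By (a), $Y_C$ is smooth of dimension $m-1$, and any $m-1$ of the functions $F_1,\dots,F_m$ are coordinates on it.

Consequently, $(F_1,\dots,F_m)$ identifies $Y_C$ with a hypersurface germ $\mathcal S\subset\mathbb C^m$ whose normal vector $\omega$ has no zero entry. Normalize $\omega_1=1$. For $u\le m$, the functions $x_{ku}$ and $P_{ku}$ descend from $Y$ to $\mathcal S$.

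Translations of $B$ preserve the equations of $Y_C$. We can therefore complete the functions $t_k=x_{k1}$ to a coordinate system using functions $t_{d+1},\dots,t_{m-1}$ that are invariant under these translations. This gives a star chart in the field of meromorphic germs on $\mathcal S$. Condition (C2) holds by definition, and (C1), (C3), (C4) follow from (c), (a), (b), respectively.

The same construction for $\hat x$ gives the same hypersurface, namely the image of $Y$. We obtain two compatible star charts.

By Theorem S1, there is a permutation $\pi$ such that $\hat P_{\pi(k)1}=P_{k1}$ at $x^0$ for all $k$. The admissible points $x^0$ are dense, and there are finitely many permutations. By analyticity, one permutation works throughout $U$. So edge $1$ is matched. This is a contradiction, because it joins different bodies.

**Making the permutations agree.** We now know that $E_0$ contains a spanning tree $T$. The vectors $x_f$, for $f\in T$, are coordinates on $X_{\mathbb C}$. For $e\notin T$, summing along the tree path between its ends gives
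$$x_e=\sum_f\epsilon_fx_f,\qquad \hat x_e=\sum_f\epsilon_fA_fx_f,\qquad\epsilon_f=\pm1.$$

Differentiate (1) in $x_f$ and $x_{f'}$, where both edges lie on this path. We obtain
$$\Delta=A_f^{\top}\hat\Delta A_{f'},$$
where $\Delta=\operatorname{diag}\big(p(p-1)P_{ke}/x_{ke}^2\big)$ and $\hat\Delta$ is defined likewise. These matrices are invertible. Hence $A_{f'}$ is constant along the path, and $\hat x_e=A_ex_e$ with $A_e$ equal to this common matrix.

On any cycle, $\sum\pm A_ex_e=0$ whenever $\sum\pm x_e=0$. So $A_e$ is constant on the cycle. Any two edges of a 2-connected graph lie on a common cycle, so all the $A_e$ coincide. This gives $\pi$ and the $\lambda_k$.

Finally, $\hat P_{\pi(k)e}-P_{ke}$ is a constant multiple of $x_{ke}^p$. These $d$ functions depend on separate variables and sum to zero. Each is therefore zero. ∎

### S1.4 Proof of Proposition 1

We follow the arguments of [1, 5].

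**Case N1.** If $G$ is disconnected, translating one component gives infinitely many points of $X$ with the same measurements. If $G$ has a cut vertex, place it at the origin and negate one side. For almost every $x$, a signed permutation that fixes an edge vector of the other side is the identity. The new placement then lies outside $Wx$.

**Case N2.** Let $G$ be connected. If it is not $d$-tree-connected, then by (R) the rank of $\mathrm dF$ is less than $N$. This rank is locally constant near almost every point, and the fibre through such a point is infinite.

Now suppose that $G$ is $d$-tree-connected but $G-e$ is not. Let $H$ be a union of $d$ edge-disjoint spanning trees, so that $e\in H$. Write $F_J=(F_f)_{f\in J}$.

The map $F_{H-e}$ is $C^1$. It is analytic on each cell of the arrangement of hyperplanes $x_{kf}=0$. Sard's theorem, applied cell by cell, shows that its critical values form a null set. By (R), for almost every $x$ the derivative $\mathrm dF_H(x)$ is invertible and $F_{H-e}(x)$ is a regular value.

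For such $x$, let $\Gamma$ be the fibre of $F_{E-e}$ through $x$. Along $\Gamma$, the derivative $\mathrm dF_{E-e}$ has its maximal possible rank $N-1$. So $\Gamma$ is a 1-manifold. It is compact, because $G-e$ is connected.

A placement fixed by a nonidentity element of $W$ has a zero coordinate function, or two coordinate functions that agree up to sign. The rank there is at most $(d-1)(n-1)<N-1$. Thus $W$ acts freely on $\Gamma$, and $\Gamma/W$ is a union of circles.

The function $F_e$ has nonzero derivative along the circle through the class of $x$. It therefore takes the value $F_e(x)$ at another point of that circle. Hence $x$ is not globally rigid. ∎

### S1.5 Proof of Theorem 1 and Its Corollaries

Part 2 is Proposition 1.

For part 1, let $X^\circ$ be the set where all $x_{ke}\ne0$ and $\mathrm dF$ is injective. It is open, and it has full measure by (R). Since $F$ is locally Lipschitz, $F(X\setminus X^\circ)$ has zero $N$-dimensional Hausdorff measure. Since $F$ is locally bi-Lipschitz on $X^\circ$, almost every $x$ has its entire fibre inside $X^\circ$.

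Cover $X^\circ$ by countably many open sets $U'$, on each of which some $F_H$ with $|H|=N$ is an analytic diffeomorphism onto its image. For each of them, put
$$h=(F_H|_{U'})^{-1}\circ F_H$$
on the open subset of $X^\circ$ where this is defined. If $\hat x\in U'$ has the same measurements as $x\in X^\circ$, then $\hat x=h(x)$.

Consider a component of the domain of $h$. By analyticity, the equation $F\circ h=F$ holds there either on a null set or identically. In the latter case $h$ is a local diffeomorphism, and its complexification near a real point is a local equivalence. Theorem 3 makes $h$ a monomial map with real entries satisfying $|\lambda_k|^p=1$. So $h$ agrees with an element of $W$ on the whole component.

There are countably many such components. Hence almost every $x$ is globally rigid.

The globally rigid points of $X^\circ$ form an open set. Indeed, $F$ is proper, so the fibres through points near such an $x$ lie near $Wx$. Also, $F$ is injective near each point of $Wx$.

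If $p$ is rational, the set of globally rigid placements is semialgebraic over $\mathbb Q$. A null semialgebraic set over $\mathbb Q$ contains no generic point. Applying this to that set or to its complement gives the last assertion. ∎

*Proof of Corollary 1.* A partition into $b\ge2$ parts has at least $db$ crossing edges. At least $d(b-1)$ remain after one edge is deleted, so Theorem 1 applies. For sharpness, take a $(2d-1)$-regular, $(2d-1)$-connected graph on $n>2d$ vertices. It has fewer than $d(n-1)$ edges. ∎

*Proof of Corollary 2.* By the forest theorem, every $G-e$ is a union of $d$ edge-disjoint spanning trees. If $G$ had a cut vertex, adding the bounds for its two sides would give $|E|\le d(n-1)$. So $G$ is 2-connected, and Theorem 1 applies. ∎

### S1.6 Proof of Theorem 2

Let $F:X_{\mathbb C}\to\mathbb C^E$ be the polynomial map $F_e=\sum_kx_{ke}^p$. By (3) and Lemma S1, the closure $S$ of its image is irreducible of dimension $N$.

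Let $Z$ be the proper algebraic subset where some $x_{ke}=0$ or $\mathrm dF$ is not injective. A general point of $S$ is smooth and lies outside $\overline{F(Z)}$. At each of its preimages, $F$ is a local biholomorphism onto $S$. Any two preimages are therefore related by a local equivalence. By Theorem 3, they give the same $d$ summands up to order.

For the converse, [6, Proposition 3.3] states that for even $p$, $d\ge2$ and $n\ge3$, the $d$-identifiability of $\mathcal V_G$ implies that generic placements are globally rigid. Theorem 1 then gives both graph conditions. ∎
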